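\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\boldsymbol{\mathcal{T}}}
\def\A{\boldsymbol{\mathcal{A}}}
\def\B{\boldsymbol{\mathcal{B}}}
\def\Q{\boldsymbol{\mathcal{Q}}}
\def\W{\boldsymbol{\mathcal{W}}}
\def\X{\boldsymbol{\mathcal{X}}}
\def\Z{\boldsymbol{\mathcal{Z}}}
\def\BT{\mathbf{T}}
\def\BZ{\mathbf{Z}}
\def\BX{\mathbf{X}}
\def\G{\mathbf{G}}
\def\I{\mathbf{I}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
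\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\tr{\mathrm{tr}}
\def\la{\langle}
\def\ra{\rangle}

\title{The optimal number of sphere points\\ for tensor nuclear norm minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhang and Jiang reduce tensor nuclear norm minimization under linear constraints to a semidefinite program indexed by finitely many points of the unit sphere. For $n\times n\times n$ tensors they show that $n^3$ points make the program exact, and they obtain approximation ratio $\tau$ from a sphere covering of exponential size. We determine the number of points needed at every accuracy. In the worst case it is $\Theta\big(n+n^2\min\{n,\tau^2/(1-\tau)\}\big)$, uniformly over $n$ and $\tau\in(0,1]$. For $\tau\ge1/2$ we also find the optimal order in every format whose two smaller dimensions $p,q$ are polynomially related. In all formats we sharpen the bound for exact representation, and we show that $\lceil pq/\varepsilon\rceil$ points suffice for ratio $1-\varepsilon$. An adaptive algorithm finds such points with $O\big((pq/\varepsilon)\log(2/\varepsilon)\big)$ tensor spectral norm computations. The earlier adaptive algorithm can need exponentially many.
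\end{abstract}

\section{Introduction}
This paper concerns the convex program
\begin{equation}\label{prob}\tag{TNN-Min}
V^*:=\min\big\{\|\T\|_*:\ \T\in\R^{n_1\times n_2\times n_3},\ \mathscr A(\T)=\mathbf b\big\}.
\end{equation}
Here $[\mathscr A(\T)]_\ell=\la\A_\ell,\T\ra$ for linearly independent tensors $\A_1,\dots,\A_d$, and $\mathbf b\ne\bm0$. The nuclear norm $\|\T\|_*$ is the least sum of absolute coefficients in an expansion of $\T$ into unit rank-one tensors. When the constraints prescribe entries, \eqref{prob} is the tensor completion model of \citet{YZ}. Already the evaluation of its objective is NP-hard \citep{FL}.

\citet{CZJ} restrict the first factors of the rank-one terms to a finite subset $\Upsilon$ of the unit sphere of $\R^{n_1}$. This produces a semidefinite program (SDP) with one block for each point of $\Upsilon$. They prove three guarantees. Some set of at most $n_1n_2n_3$ points makes the SDP exact (their Theorem~1). A $\tau$-hitting set, meaning that every unit vector has inner product at least $\tau$ with one of its points, gives approximation ratio $\tau$ (their Theorem~3). An adaptive choice of points converges to the optimum, with no stated rate (their Theorem~6). They close by asking for sharper bounds on the support size and for stronger guarantees on adaptive schemes.

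We study the least number $s_\tau(n_1,n_2,n_3)$ of points with which ratio $\tau$ can be reached on every instance. In the cubic case our main result reads
\begin{equation}\label{eq:headline}
s_\tau(n,n,n)\asymp n+n^2\min\Big\{n,\frac{\tau^2}{1-\tau}\Big\}\qquad(n\ge1,\ 0<\tau\le1).
\end{equation}

\subsection{Challenge, ideas and contributions}
\paragraph{Main challenges.}
A spherical cap of angular radius $\arccos\tau$ covers at most a fraction $(1-\tau^2)^{(n_1-1)/2}$ of the sphere. For fixed $\tau$ and large $n$, hitting sets are therefore much larger than the exact support, and the results above give only $s_\tau(n,n,n)\le n^3$. Sampling the terms of an optimal decomposition gives $O(n^2/\varepsilon^2)$ points for $\tau=1-\varepsilon$, which has the wrong dependence on $\varepsilon$. Lower bounds meet a different obstacle. Each point carries a free matrix, so $n_1$ points already represent every tensor, and a dimension count says nothing more. One must bound the cost of all representations, with the points chosen after the tensor is known.

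\paragraph{Sketch of the idea.}
For the upper bounds we fix two factors of each rank-one term and solve for the third by least squares. Choosing few terms then becomes a problem of experimental design, whose dimension is the product of the two smaller sizes. For the lower bound we build a face of the nuclear norm ball whose rank-one points encode the signed entries of a tensor of comparable format. The encoding is stable: near this face, a sphere point can serve only one entry. We encode a sparse sign tensor that stays far, in nuclear norm, from all much sparser tensors. Every small $\Upsilon$ then leaves room for a better dual solution.

\paragraph{Contributions.}
Let $p\le q\le r$ be the numbers $n_1,n_2,n_3$ in increasing order.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{Smaller supports in every format.} Theorem~\ref{thm:upper} shows that $m\ge pq$ points give ratio $\sqrt{1-(pq-1)/m}$. It also strictly lowers the exact bound $n_1n_2n_3$ whenever $q\ge2$.
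\item \emph{The optimal order.} Theorem~\ref{thm:main} proves \eqref{eq:headline}. It also gives $s_\tau\asymp pq\min\{r,pq,1/(1-\tau)\}$ when $\tau\ge1/2$ and $q$ is at most a fixed power of $p$.
\item \emph{An adaptive algorithm with a rate.} Algorithm~\ref{alg} reaches ratio $1-\varepsilon$ with $\lceil pq/\varepsilon\rceil$ points after $O((pq/\varepsilon)\log(2/\varepsilon))$ iterations, and it tolerates an approximate spectral norm subroutine (Theorem~\ref{thm:alg}). The algorithm of \citet{CZJ} can remain at ratio $4/5$ for exponentially many iterations (Proposition~\ref{prop:slow}).
\end{enumerate}
Our points depend on the instance, as do those in the exact representation of \citet{CZJ}. Finding them still involves the NP-hard spectral norm problem.

\subsection{Related literature}
\emph{Finite representations and tensor norms.}
Carath\'eodory's theorem bounds the length of a nuclear decomposition \citep{FL}, and it is the source of the bound $n_1n_2n_3$ in \citet{CZJ}, the work closest to ours. For operators between general Banach spaces, the sharpness of such bounds was studied by \citet{PT}. The SDP based on sphere coverings is due to \citet{HHJL} and \citet{HJL}. \citet{BM} decide membership in the nuclear norm ball in polynomial time up to a constant Frobenius error. That error model differs from ours, in which the constraints hold exactly and the error in the objective is relative.

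\emph{Subset selection and reweighting.}
The rounding step is the greedy removal method of \citet{dHM} and \citet{AB}. The factor $m/(m-N+1)$ for A-optimal designs of size $m$ in dimension $N$ appears in \citet{NST}. We also use Maurey's sampling argument \citep{Pis} and the usual bound of $d$ atoms under $d$ linear constraints \citep{Boy}. Our algorithm is in the tradition of sequential design \citep{Wynn} and reweighted least squares \citep{EV}, and its analysis uses the determinant potential of online regression \citep{AW}.

\emph{Tools for the lower bounds.}
The use of exchange symmetry to force a vector to be nearly a product is borrowed from the swap test; see \citet{HM}. We need a norm bound for sparse random tensors with no logarithmic loss. Bounds of this kind were recently obtained by \citet{ZZ}, \citet{DW} and \citet{LL}. We prove the form that we need by the light--heavy method of \citet{FKS}, treating the heavy terms jointly as \citet{ZZ} also do, and we claim no novelty for that estimate.

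\subsection{Organization and notation}
Section~\ref{sec:upper} contains the upper bounds, Section~\ref{sec:lower} the matching lower bounds, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendix.

We write $N:=pq$ and $\bar r:=\min\{r,N\}$, and we assume $n_2\le n_3$ without loss of generality. For a tensor $\Z$, the matrix $\Z(\x)$ is its contraction with $\x$ in the first mode. The spectral norm $\|\Z\|_\sigma=\max_{\|\x\|=1}\|\Z(\x)\|_\sigma$ is dual to the nuclear norm, and $\|\cdot\|_F$ is the Frobenius norm. Standard basis vectors and tensors are denoted by $\e_j$ and $\e_\omega$. Logarithms are natural, $1/0=\infty$, and $\asymp$ means equality up to positive constant factors.

\section{SDP reformulation with few sphere points}\label{sec:upper}
For a finite set $\Upsilon$ of unit vectors in $\R^{n_1}$, let
\begin{equation}\label{eq:sdp}
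f(\T,\Upsilon):=\min\Big\{\sum_{\x\in\Upsilon}\|\bm\Gamma_\x\|_*:\ \T=\sum_{\x\in\Upsilon}\x\otimes\bm\Gamma_\x\Big\},
\qquad V(\Upsilon):=\min_{\mathscr A(\T)=\mathbf b}f(\T,\Upsilon),
\end{equation}
where an infeasible problem has value $\infty$. The nuclear norm of a matrix $\bm\Gamma$ is half the least trace of a positive semidefinite matrix with off-diagonal block $\bm\Gamma$. Thus $V(\Upsilon)$ is the value of the SDP called PRIMAL(D) by \citet{CZJ}. The definition gives $\|\T\|_*\le f(\T,\Upsilon)$ and, when $f(\T,\Upsilon)$ is finite,
\begin{equation}\label{eq:weak}
\la\Z,\T\ra\le f(\T,\Upsilon)\max_{\x\in\Upsilon}\|\Z(\x)\|_\sigma\qquad\text{for every }\Z.
\end{equation}

\begin{definition}[$\tau$-support]
Let $0<\tau\le1$. A set $\Upsilon$ is a $\tau$-support for an instance of \eqref{prob} if $\tau V(\Upsilon)\le V^*$. We let $s_\tau(n_1,n_2,n_3)$ be the least $m$ such that every instance of this format has a $\tau$-support with at most $m$ points.\hfill$\triangleleft$
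\end{definition}

If $\Upsilon$ is a $\tau$-support, then an optimal tensor $\widehat\T$ of the SDP satisfies $\tau V(\Upsilon)\le V^*\le\|\widehat\T\|_*\le V(\Upsilon)$. These inequalities contain the full conclusion of \citet[Theorem~3]{CZJ}.

\begin{remark}
A single set $\Upsilon$ is a $\tau$-support for all instances only if $\Upsilon\cup(-\Upsilon)$ is a $\tau$-hitting set. To see this, take $\Z=\T=\x\otimes\e_1\otimes\e_1$ in \eqref{eq:weak}. Small supports must therefore depend on the instance.
\end{remark}

Merge the two smaller modes, so that $\T$ becomes a matrix $\BT\in\R^{N\times r}$. A unit rank-one tensor becomes $\bu\z^\top$, where $\|\z\|=1$ and $\bu\in\R^p\otimes\R^q$ is a \emph{unit product vector}, the outer product of two unit vectors.

\begin{definition}[Energy]
The energy of $\T$ on a list $\mathsf U=(\bu_1,\dots,\bu_M)$ of unit product vectors, with repetitions allowed, is
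$F(\T,\mathsf U):=\min\{\sum_i\|\bw_i\|^2:\BT=\sum_i\bu_i\bw_i^\top\}$.\hfill$\triangleleft$
\end{definition}

Let $\G=\sum_i\bu_i\bu_i^\top$, with pseudoinverse $\G^+$. If the energy is finite, it equals $\tr(\BT^\top\G^+\BT)$ and is attained at $\bw_i=\BT^\top\G^+\bu_i$. Let $\Upsilon$ consist of the normalized first-mode factors of the nonzero tensors $\bu_i\bw_i^\top$. Then $|\Upsilon|\le M$ and
\begin{equation}\label{eq:cs}
f(\T,\Upsilon)\le\sum_i\|\bw_i\|\le\sqrt{M\,F(\T,\mathsf U)}.
\end{equation}
The next lemma is the greedy removal bound of \citet{dHM} and \citet{AB}, stated for the energy. Appendix~\ref{app:greedy} recalls the proof.

\begin{lemma}\label{lem:greedy}
Let $\mathsf U$ have length $M$ and finite energy, and let $N\le m\le M$. Repeatedly deleting the vector whose removal raises the energy least gives a list $\mathsf U'$ of length $m$ with
\[
F(\T,\mathsf U')\le\frac{M-N+1}{m-N+1}\,F(\T,\mathsf U).
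\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Every instance of \eqref{prob} has
\begin{enumerate}[label=(\roman*)]
\item a $1$-support with at most $\min\big\{d,\ N\bar r-\binom{\bar r}{2},\ \binom{p+1}{2}\binom{q+1}{2}\big\}$ points;
\item for each integer $m\ge N$, a $\sqrt{1-(N-1)/m}$-support with at most $m$ points;
\item for each integer $m\ge1$, a $\big(1+\sqrt{n_1n_2/m}\big)^{-1}$-support with at most $n_1+m$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale $\mathbf b$ so that $V^*=1$. Among all optimal tensors and all their nuclear decompositions, take one with the fewest terms:
\[
\T^*=\sum_{i=1}^R\lambda_i\X_i,\qquad\lambda_i>0,\quad\sum_i\lambda_i=1,
\]
where $\X_i$ is the unit rank-one tensor $\bu_i\z_i^\top$.

(i) Suppose $\sum_ic_i\mathscr A(\X_i)=\bm0$ with $\mathbf c\ne\bm0$. We may assume $\sum_ic_i\le0$. Moving $\bm\lambda$ in the direction $\mathbf c$ until a coefficient vanishes gives an optimal decomposition with fewer terms, a contradiction. Hence $R\le d$, and the $\X_i$ are linearly independent.

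Choose $\Z$ with $\|\Z\|_\sigma=\la\Z,\T^*\ra=1$. Then $\bu_i^\top\BZ\z_i=1$ and $\|\BZ^\top\bu_i\|\le1$, so $\bu_i\z_i^\top=\bu_i\bu_i^\top\BZ$. The matrices $\bu_i\bu_i^\top$ are Kronecker products of symmetric matrices, which gives $R\le\binom{p+1}2\binom{q+1}2$. Let $k\le\bar r$ be the rank of $\BZ$. The map $\mathbf S\mapsto\mathbf S\BZ$ on symmetric $N\times N$ matrices has a kernel of dimension $\binom{N-k+1}2$. Its image therefore has dimension $Nk-\binom k2\le N\bar r-\binom{\bar r}2$, and this also bounds $R$. The first factors of the $\X_i$ form a $1$-support.

(ii) For an integer $K\ge m$, list each $\bu_i$ exactly $k_i=\lceil K\lambda_i\rceil$ times. The list has length between $K$ and $K+R$. Assigning $\lambda_i\z_i/k_i$ to each copy shows that the energy of $\T^*$ is at most $\sum_i\lambda_i^2/k_i\le1/K$. Lemma~\ref{lem:greedy} gives a list of length $m$ with energy at most $(1+R/K)/(m-N+1)$. There are only finitely many lists of length $m$ drawn from $\bu_1,\dots,\bu_R$. Letting $K\to\infty$, we find one with energy at most $1/(m-N+1)$. Now apply \eqref{eq:cs}.

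(iii) Draw $m$ of the $\X_i$ independently with probabilities $\lambda_i$, and let $\B$ be $\T^*$ minus their average. Since $\E\|\B\|_F^2\le1/m$, some outcome has
\[
\sum_{j=1}^{n_1}\|\B(\e_j)\|_*\le\sqrt{n_1n_2}\,\|\B\|_F\le\sqrt{n_1n_2/m}.
\]
Take the $m$ sampled first factors together with $\e_1,\dots,\e_{n_1}$.
\end{proof}

\section{The optimal support size for a given approximation ratio}\label{sec:lower}
We now show that the three parts of Theorem~\ref{thm:upper} together have the right order.

\begin{theorem}\label{thm:main}
The following estimates hold.
\begin{enumerate}[label=(\roman*)]
\item For all $n\ge1$ and $0<\tau\le1$, with absolute constants,
\[
s_\tau(n,n,n)\asymp n+n^2\min\Big\{n,\frac{\tau^2}{1-\tau}\Big\}.
\]
\item Let $\kappa$ be a positive integer. For all formats with $q\le p^\kappa$ and all $1/2\le\tau\le1$, with constants depending only on $\kappa$,
\[
s_\tau(n_1,n_2,n_3)\asymp pq\,\min\Big\{r,\ pq,\ \frac1{1-\tau}\Big\}.
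\]
\end{enumerate}
\end{theorem}

A fully observed tensor is an instance of \eqref{prob}. For the lower bounds it is thus enough to find one $\T$ for which $f(\T,\Upsilon)/\|\T\|_*$ is large for all small $\Upsilon$. We use one construction for $\tau$ near $1$ and another for the remaining range.

\subsection{Ratios close to one}
\begin{proposition}\label{prop:fine}
For each $\kappa$ there is $c\in(0,1)$ with the following property. If $1/c\le p\le q\le p^\kappa$ and $1\le h\le\bar r$, then some $\T$ with $\|\T\|_*=1$ satisfies
\[
f(\T,\Upsilon)\ge1+c/h\qquad\text{whenever }|\Upsilon|\le cNh.
\]
\end{proposition}

The proof needs two lemmas. A \emph{box} is a set $\Omega=[n_1']\times[n_2']\times[n_3']$. We write $r'$ for its longest side and regard elements of $\R^\Omega$ as tensors. The first lemma encodes signed points of a box by rank-one tensors, so that each sphere point is responsible for just one point of the box. Its proof is in Appendix~\ref{app:code}.

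\begin{lemma}\label{lem:code}
For each $\kappa$ there are $\gamma\in(0,1]$ and $K\ge1$ such that the following holds when $K\le p\le q\le p^\kappa$. There exist a box $\Omega$ with $r'\ge\bar r/K$ and $|\Omega|/r'\ge N/K$, tensors $\Z,\Q\in\R^{n_1\times n_2\times n_3}$, a linear map $\Pi:\R^{n_1\times n_2\times n_3}\to\R^\Omega$, and a map $\x\mapsto\omega(\x)$ from the unit sphere of $\R^{n_1}$ to $\Omega$, with these properties.
\begin{enumerate}[label=(\roman*)]
\item $\|\Z\|_\sigma=1$, and for each $\omega\in\Omega$ there are unit rank-one tensors $\B_{\omega,+}$ and $\B_{\omega,-}$ with
\[
\la\Z,\B_{\omega,\pm}\ra=1,\qquad\la\Q,\B_{\omega,\pm}\ra=0,\qquad\Pi\B_{\omega,\pm}=\pm\gamma\e_\omega.
\]
\item If $\X=\x\otimes\y\otimes\z$ has unit factors and $\W\in\R^\Omega$ vanishes at $\omega(\x)$, then
\[
\la\W,\Pi\X\ra\le\|\W\|_\sigma\Big(\la\Q,\X\ra+K\sqrt{1-\la\Z,\X\ra}\Big).
\]
\end{enumerate}
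\end{lemma}

The second lemma, proved in Appendix~\ref{app:sign}, provides the signs to be encoded.

\begin{lemma}\label{lem:sign}
There is an absolute constant $C\ge1$ such that, for every box $\Omega$ and every $1\le h\le r'$, there exist $E\subseteq\Omega$ with $|E|\ge h|\Omega|/(4r')$ and signs $\chi\in\{\pm1\}^E$ with the following property. For each $U\subseteq E$ with $|U|\le|E|/200$, some $\W\in\R^\Omega$ supported on $E\setminus U$ satisfies
\[
\|\W\|_\sigma\le C\sqrt h,\qquad\sum_{\omega\in E}\chi_\omega\W_\omega\ge|E|/3.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Apply Lemma~\ref{lem:code}, and then Lemma~\ref{lem:sign} with $\min\{h,r'\}\ge h/K$ in place of $h$. This gives $|E|\ge Nh/(4K^2)$. Put
\[
\T:=\frac1{|E|}\sum_{\omega\in E}\B_{\omega,\chi_\omega}.
\]
Then $\|\T\|_*\le1=\la\Z,\T\ra$, so $\|\T\|_*=1$.

Let $|\Upsilon|\le|E|/200$. Take $\W$ from Lemma~\ref{lem:sign} for $U=E\cap\omega(\Upsilon)$, so that $\W$ vanishes on all of $\omega(\Upsilon)$. For $\theta>0$ define
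\[
\Z_\theta:=\Z+\theta\big(\Pi^\top\W-\|\W\|_\sigma\Q\big).
\]
Lemma~\ref{lem:code}(i) gives $\la\Z_\theta,\T\ra\ge1+\theta\gamma/3$. Let $\X=\x\otimes\y\otimes\z$ have unit factors with $\x\in\Upsilon$, and put $\Delta=1-\la\Z,\X\ra$. Lemma~\ref{lem:code}(ii) gives
\[
\la\Z_\theta,\X\ra\le1-\Delta+\theta KC\sqrt{h\Delta}\le1+K^2C^2\theta^2h.
\]
Choose $\theta=\gamma/(6K^2C^2h)$ and put $\varepsilon=\gamma^2/(36K^2C^2h)\le1$. By \eqref{eq:weak},
\[
f(\T,\Upsilon)\ge\frac{1+2\varepsilon}{1+\varepsilon}\ge1+\frac\varepsilon2 .
\]
The proposition follows for small enough $c$.
\end{proof}

\subsection{Ratios bounded away from one}
In this range a block diagonal tensor with entries $\pm1$ suffices. Appendix~\ref{app:coarse} shows by counting that one exists.

\begin{proposition}\label{prop:coarse}
There is an absolute constant $\eta\in(0,1)$ with the following property. If $D$ is an integer with $\log(1+n_2/n_1)\le D\le\min\{n_1,n_3\}$, then some $\T\ne\bm0$ satisfies
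\[
f(\T,\Upsilon)>\eta\sqrt{n_1/D}\,\|\T\|_*\qquad\text{whenever }|\Upsilon|\le\eta n_2D/2.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (ii). Theorem~\ref{thm:upper}(i) gives $s_\tau\le N\bar r$. For $\tau<1$, Theorem~\ref{thm:upper}(ii) gives $s_\tau\le\lceil N/(1-\tau^2)\rceil\le2N/(1-\tau)$.

For the lower bound we may assume that $p$ is large in terms of $\kappa$, since otherwise $N\bar r$ is bounded and $s_\tau\ge1$ suffices. Let $c$ be as in Proposition~\ref{prop:fine}. If $1-\tau\le c/4$, take $h=\min\{\bar r,c/(4(1-\tau))\}\ge1$. Then $1/\tau\le1+2(1-\tau)<1+c/h$, and so $s_\tau>cNh$.

If $1-\tau>c/4$, it is enough to show that $s_{1/2}$ is at least a constant times $N$. Take $D=\min\{n_3,\lfloor\eta^2n_1/4\rfloor\}$. Since $n_2\le q\le p^\kappa$ and $p$ is large,
\[
D\ge\eta^2\min\{n_1,n_3\}/8\ge\eta^2p/8\ge\log(1+n_2/n_1).
\]
Also $\eta\sqrt{n_1/D}\ge2$. Proposition~\ref{prop:coarse} gives $s_{1/2}>\eta n_2D/2\ge\eta^3N/16$.

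For $\tau\ge1/2$, part (i) follows from (ii) with $\kappa=1$. Let $\tau<1/2$. Theorem~\ref{thm:upper}(iii) gives $s_\tau\le n+\lceil4\tau^2n^2\rceil$. We have $s_\tau\ge n$, because a support for $\sum_j\e_j\otimes\e_j\otimes\e_j$ must span $\R^n$. This is the required lower bound when $\eta^2\tau^2n<1$. Otherwise Proposition~\ref{prop:coarse} with $D=\lfloor\eta^2\tau^2n\rfloor$ gives in addition $s_\tau>\eta^3\tau^2n^2/4$.
\end{proof}

\begin{remark}[Approximate nuclear decompositions]
The proofs of Theorem~\ref{thm:upper}(i) and (ii) use one rank-one term per point. Hence Theorem~\ref{thm:main}(ii) also gives the worst-case number of terms in an exact rank-one decomposition of $\T$ whose coefficient sum is at most $\|\T\|_*/\tau$.
\end{remark}

\section{An adaptive algorithm with a convergence rate}\label{sec:alg}
\subsection{Slow convergence of the cutting-plane scheme}
Algorithm~1 of \citet{CZJ} starts from a basis $\Upsilon_0$. In round $t$ it takes any optimal solution of
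\begin{equation}\label{eq:dual}
\max\Big\{\mathbf b^\top\bm\lambda:\ \Z=\sum_\ell\lambda_\ell\A_\ell,\ \ \|\Z(\x)\|_\sigma\le1\ \ \forall\,\x\in\Upsilon_t\Big\}
\end{equation}
and adds to $\Upsilon_t$ a unit vector that maximizes $\|\Z(\x)\|_\sigma$. As stated, this scheme has no polynomial rate.

\begin{proposition}\label{prop:slow}
In every format with $n_1\ge10$ there are an instance and a run of this scheme, started from the standard basis, such that for all $t<\frac12e^{(n_1-2)/72}$ every optimal tensor of the SDP \eqref{eq:sdp} on $\Upsilon_t$ has nuclear norm $\frac54V^*$.
\end{proposition}

The proof is in Appendix~\ref{app:slow}. It follows the classical example for Kelley's method \citep[Section~3.3]{Nes}, and like that example it makes an unfavorable choice among the optimal solutions of \eqref{eq:dual}.

\subsection{A least-squares scheme and its convergence}
Algorithm~\ref{alg} keeps the spectral norm subroutine and replaces the SDP in each round by minimization of the energy. The subroutine may be inexact, with ratio $\alpha\in(0,1]$.

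\begin{algorithm}[ht]
\caption{Adaptive least-squares scheme for \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\Require $\mathscr A$, $\mathbf b$, and integers $t\ge0$ and $N\le m\le N+t$.
\State Let $\mathsf U$ list the standard basis of $\R^N$, and set $\G_0=\I_N$.
\For{$j=0,\dots,t$}
\State Let $\T_j$ minimize $\tr(\BT^\top\G_j^{-1}\BT)$ subject to $\mathscr A(\T)=\mathbf b$, and set $\BZ_j=\G_j^{-1}\BT_j$.
\If{$j<t$}
\State Find a unit product vector $\bu_j$ with $\|\BZ_j^\top\bu_j\|\ge\alpha\|\Z_j\|_\sigma$.
\State Append $\bu_j$ to $\mathsf U$, and set $\G_{j+1}=\G_j+\bu_j\bu_j^\top$.
\EndIf
\EndFor
\State Shorten $\mathsf U$ to length $m$ by Lemma~\ref{lem:greedy}, applied to $\T_t$.
\Ensure $\widehat\T=\T_t$ and the set $\Upsilon$ given by \eqref{eq:cs} for the shortened list.
\end{algorithmic}
\end{algorithm}

Here $\Z_j$ is the tensor whose matrix form is $\BZ_j$. Step~3 is a $d\times d$ linear system. Indeed, its optimality conditions say that $\Z_j=\sum_\ell\lambda_\ell\A_\ell$ and $\sum_{\ell'}\la\mathbf A_\ell,\G_j\mathbf A_{\ell'}\ra\lambda_{\ell'}=b_\ell$ for all $\ell$. The following guarantee is proved in Appendix~\ref{app:alg}.

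\begin{theorem}\label{thm:alg}
The output of Algorithm~\ref{alg} satisfies $\mathscr A(\widehat\T)=\mathbf b$, $|\Upsilon|\le m$ and $\|\widehat\T\|_*\le f(\widehat\T,\Upsilon)\le V^*/\tau$, where
\[
\tau=\alpha\sqrt{\Big(1-\frac{N-1}{m}\Big)\Big(1-\frac{N\log(1+t/N)}{t+1}\Big)}.
\]
In particular, for $0<\varepsilon<1$, the choice $m=\lceil N/\varepsilon\rceil$ and $t=\lceil(2N/\varepsilon)\log(2/\varepsilon)\rceil$ gives $\tau\ge\alpha(1-\varepsilon)$.
\end{theorem}

\begin{remark}
Let $\alpha=1$, let the format be $n\times n\times n$ with $n$ large, and let $1/n\le\varepsilon\le1/2$. By Theorem~\ref{thm:main}, the size of the output has the optimal order. Moreover, any scheme that starts from $n$ points and adds one per round needs $\Omega(n^2/\varepsilon)$ rounds in the worst case to build a $(1-\varepsilon)$-support. Our iteration count is within a factor $O(\log(1/\varepsilon))$ of this bound.
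\end{remark}

\section{Conclusion}\label{sec:conc}
We have found, up to constant factors, the number of sphere points that the SDP for \eqref{prob} requires: at all ratios for cubic tensors, and at ratios of at least $1/2$ when $q\le p^\kappa$. In the latter range, for $1-\tau\ge1/\bar r$, a least-squares scheme builds supports of the optimal order from polynomially many spectral norm computations.

Theorem~\ref{thm:main} does not cover thin formats, such as fixed $n_1$ with growing $n_2$ and $n_3$, where hitting sets can be smaller than our supports. We also do not know the best constants, or whether the logarithm in Theorem~\ref{thm:alg} can be removed. The algorithm has not been tested numerically.

\appendix
\section{Proofs of lemmas and theorems}

\subsection{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}
\begin{proof}
Let $M>N$, $F=F(\T,\mathsf U)$ and $\ell_i=\bu_i^\top\G^+\bu_i\in[0,1]$. If $\ell_i<1$, deleting $\bu_i$ preserves the span of the list. By the Sherman--Morrison formula on that span, the deletion raises the energy by $\|\bw_i\|^2/(1-\ell_i)$. We have $\sum_i\|\bw_i\|^2=F$ and $\sum_i(1-\ell_i)\ge M-N$, so some deletion raises it by at most $F/(M-N)$. The factors $(M-N+1)/(M-N)$ from successive deletions telescope.
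\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
\begin{proof}
Implied constants depend only on $\kappa$. We work in subspaces $L_1,L_2,L_3$ of the three modes and pass to the whole space in the last step. We may therefore reduce the largest dimension to $\bar r$ and assume $r\le pq$.

\textbf{Choice of dimensions.}
View the modes as the vertices of a triangle. Give the sides joining the modes of sizes $(p,q)$, $(p,r)$ and $(q,r)$ the weights
\[
\varphi_1=\tfrac12\log(pq/r),\qquad\varphi_2=\tfrac12\log(pr/q),\qquad\varphi_3=\tfrac12\log(qr/p).
\]
The two weights at mode $i$ sum to $\log n_i$. Moreover $\varphi_2\ge\frac12\log p$ and $0\le\varphi_1\le\varphi_2\le\varphi_3\le\log q\le2\kappa\varphi_2$. Hence $\bm\varphi/\varphi_2$ lies in the rectangle with vertices
\[
\bm\mu^1=(0,1,1),\quad\bm\mu^2=(1,1,1),\quad\bm\mu^3=(0,1,2\kappa),\quad\bm\mu^4=(1,1,2\kappa).
\]
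Write $\bm\varphi=\sum_{a=1}^4\theta_a\bm\mu^a$ with $\theta_a\ge0$. Then $\max_a\theta_a\ge\frac18\log p$.

Along side $j$ place $\mu^a_j$ \emph{wires} of color $a$. Each wire has two \emph{ends}, one at each mode that it joins. Every color occurs on at least two sides, and hence at every mode. Label the ends of color $a$ by $(a,1),\dots,(a,\nu_a)$, and let $C_0=\prod_a\nu_a^{\nu_a}$. Put $k_a=\lfloor e^{\theta_a}\rfloor$, except that $k_a=\lfloor e^{\theta_a}/C_0\rfloor$ for one color maximizing $\theta_a$. All $k_a$ are positive if $p\ge C_0^8$. Let $n_i'$ be the product of $k_a$ over the ends $(a,t)$ at mode $i$. Then $n_i'\asymp n_i$ and $C_0n_i'\le n_i$. The box $\Omega$ with these sides has the required size. We identify a point $\omega\in\Omega$ with a choice of $\omega_{a,t}\in[k_a]$ for every end $(a,t)$.

\textbf{Construction.}
Let $H_a=(\R^{k_a})^{\nu_a}$. A vector $\bv^a\in H_a$ has blocks $\bv^a_1,\dots,\bv^a_{\nu_a}$ and coordinates $v^a_{t,j}$. Attach a copy of $H_a$ to each end of color $a$. The tensor product of the copies at mode $i$ has dimension at most $C_0n_i'\le n_i$. Let $L_i$ be its subspace defined by the following conditions, imposed for every two ends of the same color at mode $i$:
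\begin{enumerate}[label=(\alph*)]
\item the vector is invariant under exchanging these two tensor factors;
\item it vanishes at all coordinates where these two ends carry indices $(t,j)$ and $(t,j')$ with the same $t$ and $j\ne j'$.
\end{enumerate}
We define $\Z,\Q,\Pi$ on the full tensor products and use their restrictions to $L_1\otimes L_2\otimes L_3$.

Let $\Z$ contract the two ends of every wire. Grouping wires by sides turns $\x,\y,\z$ into matrices $\BX_1,\BX_2,\BX_3$, where a side without wires has dimension one. Then $\la\Z,\x\otimes\y\otimes\z\ra=\tr(\BX_1\BX_2\BX_3)$, so $\|\Z\|_\sigma\le1$.

Let $\Pi$ act at the end $(a,t)$ by selecting block $t$. It is a tensor product of three contractions, so it does not increase the nuclear norm.

Let $\mathbf P_{a,t}$ be the orthogonal projection of $H_a$ onto block $t$. Define $\Q_{a,t}$ like $\Z$, but with the contraction $\mathbf P_{a,t}-\I/\nu_a$ inserted on two of the wires of color $a$. Put $\Q=\sum_{a,t}4\nu_a^2\Q_{a,t}$. Then $\|\Q\|_\sigma=O(1)$.

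For a family $\bv=(\bv^1,\dots,\bv^4)$ of unit vectors $\bv^a\in H_a$, let $\B(\bv)$ be the unit rank-one tensor with $\bv^a$ at every end of color $a$. It satisfies
\begin{equation}\label{eq:values}
\la\Z,\B(\bv)\ra=1,\qquad\la\Q,\B(\bv)\ra=4\sum_{a,t}\big(\nu_a\|\bv^a_t\|^2-1\big)^2,\qquad\Pi\B(\bv)=\bigotimes_{a,t}\bv^a_t.
\end{equation}
Define $\B_{\omega,+}=\B(\bv)$ with $\bv^a_t=\nu_a^{-1/2}\e_{\omega_{a,t}}$, and define $\B_{\omega,-}$ by changing the sign of one block. The factors of these tensors satisfy (a) and (b). So \eqref{eq:values} proves part (i) with $\gamma=C_0^{-1/2}$.

To define $\omega(\x)$ for a unit vector $\x\in L_1$, fix one end of each color $a$ at mode $1$. Let $P^a_\x(t,j)$ be the sum of the squares of those coordinates of $\x$ that carry index $(t,j)$ at this end. Let $\omega(\x)_{a,t}$ be the least $j$ that maximizes $P^a_\x(t,j)$.

\textbf{Near-maximizers factor along the sides.}
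Let $\x,\y,\z$ be unit vectors in $L_1,L_2,L_3$, and put $\X=\x\otimes\y\otimes\z$ and $\delta=\sqrt{2-2\la\Z,\X\ra}$. Products of two of the $\BX_i$ have Frobenius norm at most $1$, so
\[
\|\BX_3^\top-\BX_1\BX_2\|_F\le\delta,\qquad\|\BX_2^\top-\BX_3\BX_1\|_F\le\delta.
\]
Also $\|\BX_1\|_\sigma\ge\|\BX_1\BX_2\|_F\ge1-\delta^2/2$. Hence the leading singular vectors of $\BX_1$ satisfy $\|\BX_1-\g_1\g_2^\top\|_F\le\delta$. It follows that $\|\BX_2^\top-\BX_3\g_1\g_2^\top\|_F\le2\delta$, so $\BX_3\g_1$ is within $2\delta$ of a unit vector $\g_3$. Altogether,
\begin{equation}\label{eq:sides}
\|\BX_1-\g_1\g_2^\top\|_F\le\delta,\qquad\|\BX_2-\g_2\g_3^\top\|_F\le4\delta,\qquad\|\BX_3-\g_3\g_1^\top\|_F\le6\delta.
\end{equation}

\textbf{Near-maximizers factor along the wires.}
Each $\g_j$ lies in the tensor product of the spaces of the wires on one side. For a wire $w$, let $\bm\rho_w$ be the Gram matrix of the unfolding of that vector along $w$. It is a positive semidefinite matrix of trace one on the space of $w$. Let $\bv_w$ be a leading unit eigenvector.

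Suppose that $w,w'$ have the same color and lie on different sides. These sides meet at a mode. By \eqref{eq:sides} and (a), the product $\g$ of their two side vectors is within $6\delta$ of a vector fixed by the exchange $\mathbf S$ of $w$ and $w'$. Therefore
\[
\tr(\bm\rho_w\bm\rho_{w'})=\la\g,\mathbf S\g\ra=1-\tfrac12\|\g-\mathbf S\g\|^2\ge1-72\delta^2.
\]
Both leading eigenvalues are at least this large. Thus $\|\bm\rho_w-\bv_w\bv_w^\top\|_*=O(\delta^2)$, the same holds for $w'$, and $\la\bv_w,\bv_{w'}\ra^2\ge1-O(\delta^2)$.

Two wires of one color on the same side can be compared through a wire of that color on another side. So there are unit vectors $\bv^a\in H_a$ such that, for every wire $w$ of color $a$, the vector $\bv_w$ is within $O(\delta)$ of $\pm\bv^a$. Consequently $(\bv^a)^\top\bm\rho_w\bv^a\ge1-O(\delta^2)$. Let $\mathbf R_w$ project the factor $w$ onto $\bv^a$. These projections commute, so $\I-\prod_w\mathbf R_w\preceq\sum_w(\I-\mathbf R_w)$ on each side. Hence each $\g_j$ is, up to sign, within $O(\delta)$ of the product of the $\bv^a$ over its wires.

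By \eqref{eq:sides}, each of $\x,\y,\z$ is then, up to sign, within $O(\delta)$ of the corresponding factor of $\B(\bv)$. Every $\g_j$ occurs twice in \eqref{eq:sides}, so the signs cancel and
\begin{equation}\label{eq:close}
\|\X-\B(\bv)\|_*=O(\delta),\qquad|P^a_\x(t,j)-(v^a_{t,j})^2|=O(\delta).
\end{equation}
Each color has two ends at some mode $i$. The factor of $\B(\bv)$ at that mode is within $O(\delta)$ of $L_i$, so (b) gives
\begin{equation}\label{eq:sparse}
\sum_t\sum_{j\ne j'}(v^a_{t,j})^2(v^a_{t,j'})^2=O(\delta^2)\qquad\text{for every }a.
\end{equation}

\textbf{Proof of part (ii).}
Let $\W$ vanish at $\omega(\x)$. We claim that
\begin{equation}\label{eq:claim}
\la\W,\Pi\B(\bv)\ra\le\|\W\|_\sigma\big(\la\Q,\B(\bv)\ra+O(\delta)\big).
\end{equation}
The left side is at most $\|\W\|_\sigma$, and $\la\Q,\B(\bv)\ra\ge0$. We may thus assume that $\delta$ is below a small constant. If $\|\bv^a_t\|^2<1/(2\nu_a)$ for some block, then $\la\Q,\B(\bv)\ra\ge1$ by \eqref{eq:values}, and the claim holds.

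Otherwise, consider any block and let $v^a_{t,j}$ be its entry of largest modulus. The part of the sum \eqref{eq:sparse} belonging to this block is at least $\|\bv^a_t\|^2\big(\|\bv^a_t\|^2-(v^a_{t,j})^2\big)$. Hence $\|\bv^a_t-v^a_{t,j}\e_j\|=O(\delta)$. Since $\delta$ is small, the second estimate in \eqref{eq:close} forces $j=\omega(\x)_{a,t}$. By \eqref{eq:values}, $\Pi\B(\bv)$ is now within $O(\delta)$ in nuclear norm of a multiple of $\e_{\omega(\x)}$. This proves \eqref{eq:claim}.

By \eqref{eq:close}, replacing $\B(\bv)$ by $\X$ changes both sides of \eqref{eq:claim} by $O(\delta)\|\W\|_\sigma$. So part (ii) holds on the subspaces.

\textbf{Passing to the whole space.}
Embed $L_i$ isometrically in $\R^{n_i}$, and extend the restrictions of $\Z,\Q,\Pi$ by orthogonal projection onto $L_1\otimes L_2\otimes L_3$. Define $\omega(\x)$ through the normalized projection of $\x$, and arbitrarily if the projection is zero. A unit rank-one tensor $\X$ projects to $s\X'$ with $0\le s\le1$. If $s=0$, part (ii) is trivial. Otherwise take the factors of $\X'$ to be the normalized projections. Part (ii) for $\X$ then follows from part (ii) for $\X'$, because $s\sqrt{1-\zeta}\le\sqrt{1-s\zeta}$ for $\zeta=\la\Z,\X'\ra\le1$.
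\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}
We first choose the set $E$. For signs $\xi$ and $S\subseteq\Omega$, write $\xi|_S=\sum_{\omega\in S}\xi_\omega\e_\omega$. All constants in this subsection are absolute.

\begin{lemma}\label{lem:sparse}
For every box $\Omega$ and $1\le h\le r'$ there is $E\subseteq\Omega$ with $|E|\ge h|\Omega|/(4r')$ such that independent uniform signs satisfy $\E\big\|\xi|_E\big\|_\sigma\le C_1\sqrt h$.
\end{lemma}

\begin{proof}
Choose $n=2^{J+1}-1\in[r',2r')$ and view $\Omega$ as a subset of $[n]^3$. Put $\pi=h/n$. For $0\le j\le J$ put $\beta_j=4en/2^j$ and $H_j=2^j\log\beta_j\ge2^{j+1}$.

A \emph{frame of level $j$} specifies, for each of the three modes, disjoint subsets of $[n]$ of sizes $1,2,\dots,2^j$ and a sign on each of their elements. Its \emph{cells} are the products of three of these sets, one from each mode, at least one of which has size $2^j$. A frame has at most $(j+1)^3\le8\cdot2^j$ cells. The logarithm of the number of frames is at most
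\[
3\sum_{u=0}^j2^u\log(2en/2^u)\le6H_j.
\]
Hence at most $e^{9H_j}$ sets are unions of cells of one frame of level $j$.

\textbf{Choice of $E$.}
Include each point of $\Omega$ in $E_0$ independently with probability $\pi$. For each $j$ and each such union $U$, consider the conditions
\begin{align}
|E_0\cap U|&\le2\pi|U|+12H_j,\label{eq:disc1}\\
|E_0\cap U|&\le24\cdot2^j\quad\text{if }\pi|U|\le2^j\beta_j^{-1/2}.\label{eq:disc2}
\end{align}
Each fails with probability at most $e^{-12H_j}$. For the first use $\E e^{|E_0\cap U|}\le e^{2\pi|U|}$. For the second use $\Pr(|E_0\cap U|\ge k)\le(e\pi|U|/k)^k$ with $k=24\cdot2^j$. So all conditions hold outside a bad event of probability at most $2\sum_je^{-3H_j}<1/100$.

Obtain $E$ from $E_0$ by deleting every point that lies on an axis-parallel line with more than $30h$ other points of $E_0$. By Markov's inequality, a point of $E_0$ is deleted with conditional probability at most $1/10$. Let $\mu=\pi|\Omega|\ge1/2$. Then $\E|E|\ge0.9\mu$. By Cauchy--Schwarz, the bad event contributes at most $0.1\sqrt{\mu^2+\mu}\le0.2\mu$ to this expectation. Fix a good outcome with $|E|\ge\mu/2\ge h|\Omega|/(4r')$. Every axis-parallel line contains at most $31h$ points of $E$.

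\textbf{Reduction to frames.}
For a cell $c$ of a frame, let $S_c$ be the sum over $\omega\in E\cap c$ of $\xi_\omega$ times the three frame signs at $\omega$. Let $Y_j$ be the maximum of $\sum_cS_c^2/|E\cap c|$ over all frames of level $j$, omitting cells that miss $E$. Within a frame the $S_c$ are independent Rademacher sums, and $\E\exp(S_c^2/(4|E\cap c|))\le\sqrt2$. Thus $\E e^{Y_j/4}\le e^{6H_j}2^{4\cdot2^j}$, and Jensen's inequality gives $\E Y_j\le30H_j$.

Fix $\xi$ and take unit vectors attaining $\|\xi|_E\|_\sigma$. Sort the coordinates of each by decreasing modulus, and cut them into groups of sizes $1,2,\dots,2^J$. Raise every modulus to the largest in its group. Each new modulus is at most every old modulus in the preceding group, so the squared norm becomes at most $2$. By multilinearity, the signs can be chosen so that the value of the form does not decrease. Call the new vectors $\x,\y,\z$.

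Their groups and signs give one frame of each level $j$, and the cells of these frames partition $[n]^3$. The entries of $\x\otimes\y\otimes\z$ have a constant modulus $m_c$ on each cell $c$, and
\[
\|\xi|_E\|_\sigma\le\sum_cm_cS_c,\qquad\sum_cm_c^2|c|\le8.
\]
Call a cell of level $j$ \emph{light} if $m_c^2\le t_j:=8\pi\beta_j^{1/2}2^{-j}$, and \emph{heavy} otherwise.

\textbf{Light cells.}
Apply \eqref{eq:disc1} to the union of the cells of level $j$ with $\lambda<m_c^2\le t_j$, and integrate over $0\le\lambda\le t_j$. The light cells of level $j$ then satisfy $\sum_cm_c^2|E\cap c|\le16\pi+12t_jH_j$. By Cauchy--Schwarz they contribute at most $\sqrt{Y_j(16\pi+12t_jH_j)}$. We have
\[
\pi H_j=4eh\beta_j^{-1}\log\beta_j,\qquad t_jH_j^2=32eh\beta_j^{-1/2}\log^2\beta_j,
\]
so the expectation of this bound is $O(\sqrt h\,\beta_j^{-1/4}\log\beta_j)$. The $\beta_j\ge4e$ form a geometric progression with ratio $1/2$, and the sum over $j$ is $O(\sqrt h)$.

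\textbf{Heavy cells.}
The heavy cells of level $j$ have total size at most $8/t_j$. By \eqref{eq:disc2} they contain at most $24\cdot2^j$ points of $E$. Assign each such point to a mode in which its group has size $2^j$. Let $E_1$ be the set of points, of all levels, assigned to the first mode. Since $|x_i|$ is constant on each group,
\[
\sum_{(i,k,l)\in E_1}x_i^2\le24\|\x\|^2\le48.
\]
The bound on lines gives $\sum_{(i,k,l)\in E_1}y_k^2z_l^2\le31h\|\y\|^2\|\z\|^2\le124h$. So $E_1$ contributes $O(\sqrt h)$ by Cauchy--Schwarz. The other two modes are treated in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Take $E$ from Lemma~\ref{lem:sparse} and let $R=|E|$. For $U\subseteq E$ let
\[
\Xi_U=\big\{\xi\in\{\pm1\}^E:\ \|\xi|_{E\setminus U}\|_\sigma\le2C_1\sqrt h\big\}.
\]
Averaging over the signs on $U$ shows that $\E\|\xi|_{E\setminus U}\|_\sigma\le\E\|\xi|_E\|_\sigma$. Hence $\Xi_U$ contains at least half of the cube.

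We use concentration on the cube \citep{Led}: if $\Xi$ contains at least half of $\{\pm1\}^R$, then a uniform point has Hamming distance at least $s$ from $\Xi$ with probability at most $2e^{-s^2/R}$. There are at most $(200e)^{R/200}$ sets $U$ with $|U|\le R/200$, and $2(200e)^{R/200}e^{-R/16}<1$ for $R\ge200$. So some $\chi$ is within distance $R/4$ of every such $\Xi_U$. If $R<200$, only $U=\emptyset$ occurs, and any $\chi\in\Xi_\emptyset$ has this property.

Given $U$, choose $\xi\in\Xi_U$ nearest to $\chi$ and put $\W=\xi|_{E\setminus U}$. Then $\|\W\|_\sigma\le2C_1\sqrt h$ and $\sum_\omega\chi_\omega\W_\omega\ge R-R/200-R/2\ge R/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}
For a bounded set $S$ in a Euclidean space, let $w(S)=\E\sup_{\mathbf s\in S}\la\g,\mathbf s\ra$ with $\g$ standard Gaussian, and let $\operatorname{rad}(S)=\sup_{\mathbf s\in S}\|\mathbf s\|$. We use the following facts, in which $C$ is an absolute constant. The first three are in \citet[Chapters~7 and~8]{Ver}.
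\begin{itemize}
\item A standard Gaussian matrix $\G$ with at most $D$ rows and columns has $\Pr(\|\G\|_\sigma>2\sqrt D+s)\le e^{-s^2/2}$ for $s\ge0$.
\item (Chevet) $w(\{\mathbf s\otimes\mathbf s':\mathbf s\in S,\mathbf s'\in S'\})\le C\big(w(S)\operatorname{rad}(S')+w(S')\operatorname{rad}(S)\big)$.
\item (Sudakov) $S$ can be covered by $\exp(Cw(S)^2/s^2)$ balls of radius $s$.
\item \citep{War,PR} Any $M$ real polynomials of degree at most three in $\ell\le M$ variables take at most $(CM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
Let $D'=\min\{D,n_2\}$ and $B=\lfloor n_2/D'\rfloor$. Place $B$ diagonal blocks of size $D'\times D$ in an $n_2\times n_3$ matrix. They contain $R=BD'D\ge n_2D/2$ positions. Consider the tensors whose $n_1$ slices have entries $\pm1$ at these positions and zeros elsewhere. There are $2^M$ of them, where $M=n_1R$. Summing over first-mode fibers shows that each has nuclear norm at most $R\sqrt{n_1}$.

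Let $m=\lfloor\eta R\rfloor$. Call such a tensor \emph{cheap} if
\[
\T=\sum_{i=1}^m\x_i\otimes\bm\Gamma_i\qquad\text{with }\|\x_i\|=1,\quad\sum_i\|\bm\Gamma_i\|_*\le\eta M/\sqrt D.
\]
Since $\eta M/\sqrt D=\eta\sqrt{n_1/D}\cdot R\sqrt{n_1}$, it suffices to show that fewer than $2^M$ tensors are cheap. We may assume $m\ge1$. We may also take the $\bm\Gamma_i$ block diagonal, because erasing the other entries does not increase the nuclear norm.

Put $k=\lceil n_1/D\rceil$, so that $n_1\le kD\le2n_1$. Using a blockwise singular value decomposition, write $\bm\Gamma_i=\bm\Gamma_i'+\bm\Gamma_i''$, where $\bm\Gamma_i'$ holds the $k$ largest singular values (all of them if there are fewer). This splits $\T$ as $\T'+\T''$.

\textbf{The part $\T''$ lies in a set of small width.}
Let $S$ be the set of block diagonal matrices with $\|\bm\Gamma\|_*\le1$ and $\|\bm\Gamma\|_\sigma\le1/k$. Then $\bm\Gamma_i''\in\|\bm\Gamma_i\|_*S$ and $\operatorname{rad}(S)\le k^{-1/2}$. Let $\G$ be block diagonal with standard Gaussian blocks $\G_1,\dots,\G_B$. Splitting its singular values at $4\sqrt D$ gives, for $\bm\Gamma\in S$,
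\[
\la\G,\bm\Gamma\ra\le4\sqrt D+\frac{D'}k\sum_{j=1}^B\big(\|\G_j\|_\sigma-4\sqrt D\big)_+.
\]
Each summand has expectation at most $e^{-2D}$, and $BD'/k\le Dn_2/n_1\le De^D$. Hence $w(S)\le5\sqrt D$. By Chevet's inequality, the convex hull of $\{\x\otimes\bm\Gamma:\|\x\|\le1,\bm\Gamma\in S\}$ has width $O(\sqrt{n_1/k}+\sqrt D)=O(\sqrt D)$. So $\T''$ lies in a fixed set of width $O(\eta M)$. By Sudakov's inequality, it is within Frobenius distance $\sqrt M/4$ of one of $e^{O(\eta^2M)}$ fixed centers $\B$.

\textbf{The part $\T'$ has few parameters.}
The number of ways to distribute at most $k$ singular values among the blocks is
\[
\binom{B+k}{k}\le\big(e(1+B/k)\big)^k\le e^{2kD}\le e^{4n_1},
\]
where we used $B/k\le\max\{1,n_2/n_1\}$. For all $i$ together there are at most $e^{4\eta M}$ distributions. Fix one, and fix a center $\B$. The $M$ entries of $\T'+\B$ are polynomials of degree at most three in $m(n_1+2kD)\le5\eta M$ variables. For small $\eta$ they take at most $e^{O(\eta\log(1/\eta)M)}$ sign patterns.

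\textbf{Counting.}
If $\B$ is the center chosen for $\T''$, then $\|\T-(\T'+\B)\|_F^2\le M/16$. So $\T$ differs in at most $M/16$ entries from the sign pattern of $\T'+\B$, with zeros read as $+$. The number of cheap tensors is therefore at most
\[
e^{O(\eta\log(1/\eta)M)}(16e)^{M/16}.
\]
Since $(16e)^{1/16}<2$, this is below $2^M$ when $\eta$ is a small enough absolute constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}
\begin{proof}
Impose $T_{111}+\frac34T_{211}=1$, and require all other entries to vanish. Then $V^*=4/5$.

Let $k=n_1-2$. By Hoeffding's inequality, a uniform vector in $\{\pm1\}^k$ has inner product larger than $k/6$ in modulus with a given sign vector with probability at most $2e^{-k/72}$. Hence we can successively choose $\bm\xi_t\in\{\pm1\}^k$, for all integers $0\le t<\frac12e^{k/72}$, so that $|\la\bm\xi_s,\bm\xi_t\ra|\le k/6$ for $s\ne t$. Put
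\[
\bm\zeta_t=\Big(1,\ \tfrac34,\ \sqrt{\tfrac{119}{16k}}\,\bm\xi_t\Big),\qquad\Z_t=\bm\zeta_t\otimes\e_1\otimes\e_1.
\]
Then $\|\bm\zeta_t\|=3$, and all entries of $\bm\zeta_t$ except the first have modulus below $1$. For $s\ne t$ we have $|\la\bm\zeta_s,\bm\zeta_t\ra|\le\frac{25}{16}+\frac{119}{96}<3$.

Suppose inductively that $\Upsilon_t$ consists of the standard basis and the vectors $\bm\zeta_s/3$ with $s<t$. Then $\Z_t$ is feasible for \eqref{eq:dual} with value $1$, and its only active constraint is the one at $\e_1$. The tensor $\e_1\otimes\e_1\otimes\e_1$ is feasible for \eqref{eq:sdp} with cost $1$. By \eqref{eq:weak} both are optimal, and every optimal primal solution has $\bm\Gamma_\x=\bm0$ for $\x\ne\e_1$. The constraints then force $\T=\e_1\otimes\e_1\otimes\e_1$, whose nuclear norm is $\frac54V^*$. Finally, $\bm\zeta_t/3\notin\Upsilon_t$ maximizes $\|\Z_t(\x)\|_\sigma$, so the scheme may add it next.
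\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\begin{proof}
Scale $\mathbf b$ so that $V^*=1$, and let $\T^*$ be optimal. Put $F_j=\tr(\BT_j^\top\G_j^{-1}\BT_j)>0$. Then $F_0\le\|\T^*\|_F^2\le1$. Since $\Z_j$ lies in the span of the $\A_\ell$,
\[
F_j=\la\Z_j,\T_j\ra=\la\Z_j,\T^*\ra\le\|\Z_j\|_\sigma.
\]
Let $\ell_j=\bu_j^\top\G_j^{-1}\bu_j$. The tensor $\T_j$ is feasible in round $j+1$, so the Sherman--Morrison formula gives
\[
F_{j+1}\le F_j-\frac{\|\BZ_j^\top\bu_j\|^2}{1+\ell_j}\le F_j\Big(1-\frac{\alpha^2F_j}{1+\ell_j}\Big).
\]
Taking reciprocals,
\[
\frac1{F_{j+1}}\ge\frac1{F_j}+\frac{\alpha^2}{1+\ell_j}\ge\frac1{F_j}+\alpha^2\big(1-\log(1+\ell_j)\big).
\]
We have $\det\G_{j+1}=(1+\ell_j)\det\G_j$ and $\tr\,\G_t=N+t$. Thus $\sum_{j<t}\log(1+\ell_j)=\log\det\G_t\le N\log(1+t/N)$, and
\[
\frac1{F_t}\ge\alpha^2\big(t+1-N\log(1+t/N)\big)>0.
\]
Before it is shortened, the list has length $N+t$, and the energy of $\T_t$ on it is $F_t$. Lemma~\ref{lem:greedy} and \eqref{eq:cs} give
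\[
f(\widehat\T,\Upsilon)^2\le\frac{m(t+1)}{m-N+1}\,F_t\le\frac1{\tau^2}.
\]

For the last assertion, note that the stated parameters satisfy $N\le m\le t$. Let $y=(2/\varepsilon)\log(2/\varepsilon)\le t/N$. Then $1+y\le(2/\varepsilon)^2$, so $\log(1+y)\le\varepsilon y$. Since $\log(1+y)/y$ is decreasing, $N\log(1+t/N)\le\varepsilon t$. Both factors under the square root in $\tau$ are therefore at least $1-\varepsilon$.
\end{proof}

\end{document}
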